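# A Nearly Optimal Lower Bound for Semidefinite Extended Formulations of Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman and Moitra showed that a linear extended formulation needs size $2^{\Omega(n/\rho)}$ to approximate clique within a factor $\rho$. We show that semidefinite formulations obey almost the same tradeoff. The model is theirs: one relaxation of the correlation polytope serves all graphs on $n$ vertices, and the graph appears only in the objective. We prove that ratio $\rho$ requires size $2^{n/\rho^{1+o(1)}}$, provided this exponent is at least one. In particular, ratio $n^{1-\epsilon}$ requires size $2^{n^{\epsilon-o(1)}}$, which is optimal up to the $o(1)$. Earlier semidefinite lower bounds were stated for constant ratios and came from a single hard graph, an approach that cannot pass $2\sqrt n$.

We also show that the bound for ratio $n^{1-\epsilon}$ survives when the objective penalizes each non-edge by as much as $2^{n^{\epsilon-o(1)}}$. Some loss relative to the linear bound is necessary, since a semidefinite program of polynomial size achieves ratio $O(n/\log^2 n)$.

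## 1 Introduction

### 1.1 Background

The correlation polytope $COR(n)$ is the convex hull of the matrices $bb^T$ with $b\in\{0,1\}^n$. For a graph $G$ on $[n]$, let $w(G)$ be the matrix with $1$ on the diagonal, $0$ on edges and $-1$ on non-edges. The maximum of $\langle w(G),X\rangle$ over $COR(n)$ is the clique number $\omega(G)$. A relaxation $K\supseteq COR(n)$ has *ratio* $\rho$ if $\langle w(G),X\rangle\le\rho\,\omega(G)$ for every $G$ and every $X\in K$.

Braun et al [4] introduced this model and ruled out small linear programs of ratio $n^{1/2-\epsilon}$. Their version also admits graphs on subsets of $[n]$. In that version Braverman and Moitra [8] proved the lower bound $2^{\Omega(n/\rho)}$ (see also [5]), an unconditional counterpart of Håstad's theorem [14]. Their exponent cannot be raised, because solving $\rho$ pieces of the graph by brute force takes size $2^{O(n/\rho+\log n)}$. So the room for improvement lies in the class of programs covered.

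**Question 1.1.** *Does the tradeoff of Braverman and Moitra hold for semidefinite programs?*

Their proof cannot answer this. It rests on the constraints arising from unique disjointness, and one semidefinite program of polynomial size implies all of them [4].

### 1.2 Semidefinite Formulations and Clique

Earlier work approaches Question 1.1 from two sides.

- [19], [6]: The Lasserre hierarchy has gap $n/2^{O(\sqrt{\log n\log\log n})}$ at superconstant levels, and gap $n^{1-\gamma}$ at polynomially high levels. These results concern one family of programs.

- [16], [1], [15], [18]: Lee, Raghavendra and Steurer gave the first superpolynomial lower bounds against general semidefinite formulations. Bazzi et al deduced that polynomial size does not suffice for any constant ratio for stable set. Kothari and Lin proved nearly exponential bounds for constraint satisfaction. Most recently, Pelleriti and Pokutta proved that every constant ratio for stable set, and hence for clique, requires size $2^{\Omega(n)}$.

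The stable set bounds in the second group fix one graph and vary the vertex weights. This route has a limit, because every fixed graph has a linear program of size $O(n)$ and ratio $2\sqrt n$ [1]. To go further we must vary the edges.

Logarithms are base two. For $\rho\ge4$ put
$$\Lambda(\rho)=2^{C\sqrt{\log\rho\,\log\log\rho}},$$
where $C$ is a sufficiently large absolute constant. Our main theorem is:

**Theorem 1.2.** *Let $\rho\ge4$ and $n\ge\rho\Lambda(\rho)$. Every semidefinite extended formulation for clique with ratio $\rho$ has size at least $2^{n/(\rho\Lambda(\rho))}$.*

Thus for fixed $0<\epsilon<1$, the smallest formulation of ratio $n^{1-\epsilon}$ has size between $2^{n^{\epsilon-o(1)}}$ and $2^{O(n^\epsilon)}$. At polynomial size the ratio is at least $n/2^{O(\sqrt{\log n\log\log n})}$, so the gap that Tulsiani [19] found for the Lasserre hierarchy holds for every formulation in this model. The factor $\Lambda$ cannot be replaced by a constant (Claim 2.5). Our hard graphs use all $n$ vertices, so the theorem holds whether or not graphs on subsets are admitted.

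One might hope to do better by charging more for a non-edge. Let $w_\lambda(G)$ be $w(G)$ with $-1$ replaced by $-\lambda$.

**Theorem 1.3.** *Let $\rho\ge4$, $\lambda\ge1$ and $n\ge\rho\Lambda(\rho)\log^2n$. Every semidefinite extended formulation with ratio $\rho$ for the objectives $w_\lambda(G)$ has size at least $\lambda^{-1}\,2^{n/(\rho\Lambda(\rho)\log^2n)}$.*

In particular, if a relaxation $K\subseteq[0,1]^{n\times n}$ is smaller than this, then for some $G$ it contains a point of trace more than $\rho\,\omega(G)$ whose total weight on non-edges is below $n/\lambda$. We do not treat programs that require this weight to be exactly zero.

### 1.3 Noise and Erasures

Our starting point is the method of Pelleriti and Pokutta [18]. They encode instances as strings, and plant a good solution in a string that looks uniform on every small set of coordinates. They obtain a lower bound when the solution remains good after noise is applied to the string.

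Noise is very costly for clique. If $\omega(G)\le n/\rho$, then the complement of $G$ has average degree at least $\rho-1$. A single corrupted vertex can therefore cost a large solution about $\rho$ in penalties. This suggests a noise rate near $1/\rho$, which would lose a polynomial factor in the exponent.

We exploit the fact that a subset of a clique is a clique. A solution that *knows* which symbols are unreliable can drop the corresponding vertices, and it loses only a constant fraction of its value. So we want lower bounds based on erasures, and we obtain them in two ways.

- We encode each symbol by majorities, and let the solution keep only the symbols whose margins are large. This reduces erasures to noise of rate $1/\mathrm{polylog}\,\rho$. With the rank bound of [18], it gives Theorem 1.2.

- We adapt the square-root decomposition of Kothari and Lin [15] from noise on the cube to erasures over an arbitrary alphabet. This gives Theorem 1.3. We prove the adaptation in full, so the bound $2^{n^{\epsilon-o(1)}}$ also has a proof that uses no theorem of [15] or [18].

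## 2 Extended Formulations for Clique

**Definition 2.1.** A *semidefinite extended formulation of size $r$* is a set $K\supseteq COR(n)$ that is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M_{xy}=\mathrm{tr}(A_xB_y)$ for positive semidefinite $r\times r$ matrices $A_x,B_y$.

We use two standard facts.

**Fact 2.2.** [13], [7] *Let $K$ have size $r$, let $p_y$ be points of $K$, and let $f_x$ be affine functions that are nonnegative on $K$. Then the matrix $(f_x(p_y))$ has psd rank at most $r+1$.*

**Fact 2.3.** [9], [11, Corollary 6.8] *A matrix of psd rank $r$ with entries in $[0,\Gamma]$ has a factorization of order $r$ with $0\preceq A_x\preceq I$ and $0\preceq B_y\preceq r\Gamma I$.*

Viewing $b$ as a set, we have
$$\langle w_\lambda(G),bb^T\rangle=|b|-2\lambda\cdot\#\{\text{non-edges inside }b\}.$$
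For $\lambda\ge1$ the maximum over $b$ is $\omega(G)$, since deleting one endpoint of each non-edge leaves a clique.

Next we record the two upper bounds that locate Theorem 1.2. The first is folklore. The second combines the spectrahedron of [4] with a theorem of Erdős. Both proofs also apply to graphs on subsets of $[n]$.

**Claim 2.4.** *For $1\le\rho\le n$ there is a linear formulation with ratio $\rho$ and size $2^{O(n/\rho+\log n)}$.*

*Proof.* Split $[n]$ into $\lfloor\rho\rfloor$ nearly equal parts. Require that $X$ be entrywise nonnegative, and that each diagonal block be a convex combination of the vertices of its own correlation polytope. Each diagonal block contributes at most $\omega(G)$ to the objective, and the remaining entries contribute at most zero. □

**Claim 2.5.** *There is a semidefinite formulation with ratio $O(n/\log^2n)$ and size $O(n^2)$.*

*Proof.* Require that $X$ be entrywise nonnegative and that $\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0$, where $x$ is the diagonal of $X$. Testing with the vector $(1,-a)$ gives $\langle2\,\mathrm{diag}(a)-aa^T,X\rangle\le1$ for each $a\in\{0,1\}^n$. Sum this over the color classes of an optimal coloring of $G$. The sum of the matrices dominates $w(G)$ entrywise, so $\langle w(G),X\rangle\le\chi(G)$. Finally, $\chi(G)\le O(n/\log^2n)\,\omega(G)$ by [10]. □

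At this ratio the bound $2^{\Omega(n/\rho)}$ of [8] is $2^{\Omega(\log^2n)}$, so it does not extend unchanged to semidefinite programs.

## 3 The Hard Graphs

We use the conflict graphs of Feige et al [12], built from random constraints whose predicates are cosets of a code, as in [19], [2]. We will place all of these graphs on a common vertex set, in such a way that the planted solutions do not depend on the instance.

We assume from now on that $\rho$ exceeds a sufficiently large constant $\rho_0$. Smaller values follow by increasing $C$, since a formulation of smaller ratio also has ratio $\rho_0$. Let $q$ be the power of two with $\log\rho\le q<2\log\rho$, and set
$$h=\Big\lceil\sqrt{\log\rho/\log\log\rho}\Big\rceil,\qquad \ell=2h+2,\qquad \beta=\lceil\rho\log^2\rho\rceil,$$
$$D=\lfloor n/(\beta q^\ell)\rfloor,\qquad N=\beta D,\qquad \tau=\lfloor D\rho^{-4/h}\rfloor,\qquad \Delta=q\beta .$$
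Both $q^\ell$ and $\rho^{4/h}$ are $2^{O(\sqrt{\log\rho\log\log\rho})}$. So if $C$ is large and $n\ge\rho\Lambda(\rho)$, then $D\ge1$ and
$$\tau\ \ge\ \frac{n}{\rho\cdot2^{O(\sqrt{\log\rho\log\log\rho})}},\tag{1}$$
where the implied constant does not depend on $C$.

Let $\mathcal C\subset\mathbb F_q^q$ be the Reed–Solomon code of dimension $\ell$. Any $\ell$ of its coordinates are independent, so every nonzero vector in $\mathcal C^\perp$ has weight more than $\ell$. Our alphabet is $\Sigma=\mathbb F_q^q/\mathcal C$. It has $2^s$ symbols, where $s=(q-\ell)\log q\ge\log\beta$.

There are $qD$ variables over $\mathbb F_q$, arranged in $q$ groups of $D$. A *scope* consists of one variable from each group.

**Lemma 3.1.** *There are $N$ scopes such that:*

1. *every nonempty set $J$ of at most $\tau$ scopes has a member that shares at most $\ell$ of its variables with the other members of $J$;*
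2. *at most $\Delta N$ pairs of scopes intersect.*

*Proof.* Choose the scopes independently and uniformly. Suppose that a set $J$ of size $j$ violates (1), and expose its scopes in order. More than $\ell j$ of the $qj$ choices land on shared variables. At least half of those choices, and so at least $(h+1)j$, repeat an earlier choice. Given the past, a choice is a repeat with probability at most $j/D$. Hence the probability that some set of size $j\le\tau$ is bad is at most
$$\Big(\frac{eN}{j}\Big)^j2^{qj}\Big(\frac jD\Big)^{(h+1)j}=\Big(e\beta2^q(j/D)^h\Big)^j\le(e\beta\rho^{-2})^j\le4^{-j}.$$
These bounds sum to at most $1/3$. The expected number of intersecting pairs is at most $qN^2/(2D)=\Delta N/2$, so (2) fails with probability at most $1/2$. □

Fix such scopes, and let $\mathcal E$ be the set of intersecting pairs. For an assignment $x$, let $x_j\in\mathbb F_q^q$ be its restriction to scope $j$, and define
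$$V(x)=(x_j+\mathcal C)_{j\in[N]}\in\Sigma^N.$$
A random string is *$\tau$-wise uniform* if any $\tau$ of its symbols are jointly uniform.

**Claim 3.2.** *If $x$ is uniform, then $V(x)$ is $\tau$-wise uniform.*

*Proof.* The map $V$ is linear. So it suffices to show that $\sum_{j\in J}\langle y_j,x_j\rangle$ is not identically zero when $1\le|J|\le\tau$ and each $y_j\in\mathcal C^\perp$ is nonzero. Take the member $j$ given by Lemma 3.1. Since $y_j$ has weight more than $\ell$, it is nonzero on a variable that occurs in no other scope of $J$. □

Fix a representative $\tilde a\in\mathbb F_q^q$ of each coset $a\in\Sigma$.

**Definition 3.3.** For $u\in\Sigma^N$, the graph $G_u$ has vertex set $[N]\times\mathcal C$, together with $n-Nq^\ell$ isolated vertices. The vertex $(j,z)$ assigns the values $\tilde u_j+z$ to scope $j$. Two distinct vertices of $[N]\times\mathcal C$ are adjacent if their assignments agree on all common variables.

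A clique in $[N]\times\mathcal C$ has at most one vertex for each $j$, and it extends to a global assignment. Therefore
$$\omega(G_u)=\max_x\#\{j:V(x)_j=u_j\}.$$
By linearity, $\omega(G_{u+V(x)})=\omega(G_u)$ for all $x$.

**Claim 3.4.** *For uniform $u$ we have $\mathbf E[\rho\,\omega(G_u)]\le2\rho Dq\log q$. This is $o(N)$ as $\rho\to\infty$.*

*Proof.* Put $a=Dq\log q$. There are $2^a$ assignments, and $N2^{-s}\le D$. By a union bound,
$$\Pr[\omega(G_u)\ge a]\le2^a\binom Na2^{-sa}\le\Big(\frac{2e}{q\log q}\Big)^a\le2^{-a}\le\frac1\beta .$$
Since $\omega(G_u)\le N$ always, the mean of $\omega(G_u)$ is at most $a+D\le2a$. Finally, $\rho q\log q=o(\beta)$. □

Now we define the solutions. For an assignment $x$ with $v=V(x)$ and a set $R\subseteq[N]$, let
$$b(x,R)=\{(j,\ x_j-\tilde v_j):j\in R\}.$$
This set does not depend on $u$. In $G_u$, its $j$th vertex assigns $\tilde u_j+x_j-\tilde v_j$ to scope $j$, which equals $x_j$ when $u_j=v_j$. So the value of $b(x,R)$ under the objective $w_\lambda(G_u)$ is
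$$\mathrm{val}_\lambda(u;x,R)=|R|-2\lambda\sum_{e\in\mathcal E,\ e\subseteq R}g_{e,x}(u).\tag{2}$$
Here $g_{e,x}(u)\in\{0,1\}$ records whether the two vertices indexed by $e$ are non-adjacent. It depends only on the two symbols of $u$ in $e$, and it vanishes when both agree with $V(x)$.

## 4 Lower Bounds on Psd Rank from Erasures

The two rank bounds in this section use only the following properties:

- $V(x)$ is $\tau$-wise uniform over an alphabet of size $2^s$;
- $|\mathcal E|\le\Delta N$, with $\Delta\ge1$;
- the values have the form (2), with $g_{e,x}$ as just described.

Columns are indexed by pairs $(x,R)$, and we think of the symbols outside $R$ as erased.

### 4.1 From Erasures to Noise

Let $T_\sigma F(z)$ be the mean of $F$ after each bit of $z$ is flipped independently with probability $(1-\sigma)/2$.

**Theorem 4.1.** [18, Main Theorem 1] *There are absolute constants $c_1,c_2>0$ with the following property. Let $X,Y$ be finite sets and let $d\ge1$. Let $\phi:X\to\{\pm1\}^m$ and $\psi:Y\to\{\pm1\}^m$ be $2d$-wise uniform on uniform inputs. Suppose that $M_{xy}=F_y(\phi(x))\in[0,1]$, where each $F_y$ is a polynomial of degree at most $d$. If $\mathbf E_y[(T_{\sigma^2}F_y)(\psi(y))]\le-\delta$ for some $0<\sigma<1$ and $\delta>0$, then*
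$$\delta\exp\big(c_1d(1-\sigma)^{3/2}\big)\le c_2\,\mathrm{rank}_{psd}(M)^2 .$$

Our next lemma has no noise in its hypothesis.

**Lemma 4.2.** *Let $U(x')\in\Sigma^N$ be $\tau$-wise uniform when $x'$ is uniform on some finite set. Suppose that the matrix*
$$M_{x',(x,R)}=N/8-\mathrm{val}_1(U(x');x,R)$$
*is nonnegative. Let $t=\lceil\log(32s\Delta)\rceil$, and assume $\tau\ge200(st)^3$. Then*
$$\log\mathrm{rank}_{psd}(M)\ge\Omega\big(\tau/(st)^3\big)-\log\Delta-O(1).$$

*Proof.* Identify $\Sigma$ with $\{\pm1\}^s$, and let $L=(4st+1)^2$. View $z\in\{\pm1\}^{NsL}$ as $N$ blocks, each made of $s$ groups of $L$ bits. Taking the majority in every group gives a string $\mathrm{maj}(z)\in\Sigma^N$. Since $L$ is odd, all fibers of $\mathrm{maj}$ have the same size.

Call a block *safe* if each of its groups has a sum of absolute value more than $2t$. Let $R(z)$ be the set of safe blocks. A sum of $L$ uniform signs is odd, and takes each value with probability at most $1/\sqrt L$. So a uniform block is unsafe with probability at most $s\cdot2t/\sqrt L\le1/2$.

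We apply Theorem 4.1 to the following matrix. Its rows are the pairs $(x',z')$ with $\mathrm{maj}(z')=U(x')$, and the row string is $z'$. Its columns are the pairs $(x,z)$ with $\mathrm{maj}(z)=V(x)$, and the column string is $z$. For a uniform row or column, any $\tau$ blocks are jointly uniform, and hence so are any $\tau$ bits. Set
$$F_{x,z}(z')=\frac{N/8-\mathrm{val}_1(\mathrm{maj}(z');x,R(z))}{3\Delta N}.$$
This polynomial has degree at most $2sL$, which is at most $d:=\lfloor\tau/2\rfloor$. Its values on row strings lie in $[0,1]$. The resulting matrix arises from $M$ by scaling and by repeating or deleting rows and columns, so its psd rank is at most that of $M$.

Take $\sigma=1-1/(2L)$. Then $T_{\sigma^2}$ flips each bit with probability at most $1/(2L)$. In a safe block, the majority of a group changes only if at least $t$ of its bits flip. This has probability at most $\binom Lt(2L)^{-t}\le2^{-t}$. So when $z'$ is a noisy copy of $z$, each pair $e\subseteq R(z)$ satisfies
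$$\Pr[g_{e,x}(\mathrm{maj}(z'))=1]\le2s2^{-t}\le\frac1{16\Delta}.$$
The expected total penalty is therefore at most $N/8$. Also $\mathbf E|R(z)|\ge N/2$. Hence
$$\mathbf E_{x,z}\big[(T_{\sigma^2}F_{x,z})(z)\big]\le\frac{N/8-N/2+N/8}{3\Delta N}=-\frac1{12\Delta}.$$
Since $(1-\sigma)^{3/2}=\Omega((st)^{-3})$, the lemma follows from Theorem 4.1. □

*Proof of Theorem 1.2.* Let $K$ have size $r$ and ratio $\rho$. By Claim 3.4 there is a string $u^*$ with $\rho\,\omega(G_{u^*})\le N/8$. Put $U(x')=u^*+V(x')$. This string is $\tau$-wise uniform, and every graph $G_{U(x')}$ has the same clique number as $G_{u^*}$. So the functions $N/8-\langle w(G_{U(x')}),X\rangle$ are nonnegative on $K$. By Fact 2.2, the matrix in Lemma 4.2 has psd rank at most $r+1$.

The parameters $s$, $t$ and $\log\Delta$ are all $O(\log^2\rho)$. By (1), the hypothesis on $\tau$ holds when $C$ is large, and
$$\log(r+1)\ge\frac{n}{\rho\cdot2^{O(\sqrt{\log\rho\log\log\rho})}}-O(\log\rho).$$
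For large $C$, the first term is at least $\frac n{\rho\Lambda(\rho)}\log^2\rho$. Since $n\ge\rho\Lambda(\rho)$, the right side is at least $\frac n{\rho\Lambda(\rho)}+1$. □

### 4.2 A Direct Bound

A scalar or matrix-valued function on $\Sigma^N$ has an orthogonal Efron–Stein decomposition $f=\sum_Jf_J$ under the uniform measure [17]. The component $f_J$ depends only on the symbols in $J$, and it has mean zero in each of them. The *degree* of $f$ is the largest $|J|$ with $f_J\ne0$. We write
$$f^R=\mathbf E[f\mid u_R]=\sum_{J\subseteq R}f_J,\qquad\|f\|_2=\big(\mathbf E\|f(u)\|_F^2\big)^{1/2}.$$

**Definition 4.3.** Let $SOS_d(R)$ be the convex cone of sums $\sum_iP_i^TP_i$, where each $P_i$ is an $r\times r$ matrix-valued function of $u_R$ of degree at most $d$. For a function $f$ of $u_R$, let $\mathrm{dist}(f)$ be its distance from this cone in the norm $\|\cdot\|_2$.

The following lemma is proved in Section 5. Its constants depend on neither $N$ nor $\Sigma$.

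**Lemma 4.4 (Main).** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $T=2^p$ with $p\ge1$, and let $d=16Tp^2$. Let $A$ be an $r\times r$ matrix-valued function on $\Sigma^N$ with $0\preceq A\preceq I$. If $R$ contains each index independently with probability $\theta$, then*
$$\mathbf E_R[\mathrm{dist}(A^R)]\le r(3/4)^T.$$

As in [18], we use bounded independence to transfer a low-degree approximation to the planted strings.

**Lemma 4.5.** *Let $\tau\ge128$ and $\Gamma\ge1$, and let $c:\Sigma^N\to\mathbb R$ have mean at most $\theta N/2$. Suppose that the matrix*
$$M_{u,(x,R)}=c(u)-\mathrm{val}_\lambda(u;x,R),$$
*with a row for every $u\in\Sigma^N$, has entries in $[0,\Gamma N]$. Then*
$$\log\mathrm{rank}_{psd}(M)\ge\Omega(\tau/\log^2\tau)-\log\Gamma-O(1).$$

*Proof.* Let $r$ be the psd rank. By Fact 2.3 we can write $M_{u,(x,R)}=\mathrm{tr}(A(u)B_{x,R})$ with $0\preceq A\preceq I$ and $\|B_{x,R}\|_F\le r^{3/2}\Gamma N$. Take the largest $T=2^p$ for which $d=16Tp^2$ satisfies $4d\le\tau$. Then $T=\Omega(\tau/\log^2\tau)$. Let $\Pi$ be the orthogonal projection onto functions of degree at most $2d$.

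Fix $R$. As a function of $u$, the value (2) depends only on $u_R$ and has degree at most two. Averaging the factorization over the symbols outside $R$ and applying $\Pi$ therefore gives
$$\mathrm{tr}\big((\Pi A^R)(u)\,B_{x,R}\big)=(\Pi c^R)(u)-\mathrm{val}_\lambda(u;x,R)\qquad\text{for all }u,x.$$
Substitute $u=V(x)$, where all penalties vanish, and average over $x$. By bounded independence, the right side becomes $\mathbf E[c]-|R|$.

For the left side, take any $S\in SOS_d(R)$. Then $\Pi A^R=S+Z$, where $Z=\Pi(A^R-S)$. The term $S$ contributes a nonnegative amount. The function $\|Z(u)\|_F^2$ has degree at most $4d\le\tau$, so
$$\mathbf E_x\|Z(V(x))\|_F^2=\|Z\|_2^2\le\|A^R-S\|_2^2 .$$
By Cauchy–Schwarz, and taking the infimum over $S$,
$$|R|-\mathbf E[c]\le r^{3/2}\,\Gamma N\,\mathrm{dist}(A^R).$$
Averaging over $R$ with Lemma 4.4 gives $\theta/2\le r^{5/2}\,\Gamma\,(3/4)^T$. □

*Proof of Theorem 1.3.* Let $K$ have size $r$ and ratio $\rho$ for the objectives $w_\lambda(G)$. Put $c(u)=\rho\,\omega(G_u)$. By Claim 3.4 its mean is at most $\theta N/2$. The matrix in Lemma 4.5 has psd rank at most $r+1$ by Fact 2.2, and we may take $\Gamma=\rho+2\lambda\Delta$. Using (1) and $\tau\le n$, we get
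$$\log(r+1)+\log\lambda\ge\frac{n}{\rho\cdot2^{O(\sqrt{\log\rho\log\log\rho})}\log^2n}-O(\log\rho).$$
As before, for large $C$ the right side is at least $\frac{n}{\rho\Lambda(\rho)\log^2n}+1$. □

## 5 The Typical Erasure

It remains to prove Lemma 4.4. We erase symbols gradually, and split the square root of $A$ according to how quickly each component loses its symbols. This splitting, including its thresholds, follows Kothari and Lin [15, Lemma 3.7].

We also need to truncate to low degree at a cost that does not depend on the alphabet. For this we use a theorem of Bourgain.

**Fact 5.1.** [3], [17, Theorem 10.39] *There is an absolute constant $\kappa\ge1$ such that, on every finite product probability space, the projection onto degree at most $k$ has norm at most $\kappa^k$ on $L^8$.*

The same bound holds for functions with values in a Euclidean space. To see this, take the inner product with a standard Gaussian vector and average the eighth powers.

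Fix an integer $\gamma\ge1$ with $\kappa^{5/3}(8e^{-\gamma})^{1/6}\le1/4$. For a finite index set $W$, let $W=R_0\supseteq R_1\supseteq\cdots$ be the random sequence in which each step keeps each remaining index independently with probability $e^{-1/T}$. Write $\mu(A)=\mathbf E[\mathrm{tr}A]/r$.

**Lemma 5.2.** *Let $t$ be an integer with $\gamma T\le t\le(\gamma+2)T$. For every $W$ and every $A$ on $\Sigma^W$ with $0\preceq A\preceq I$,*
$$\mathbf E[\mathrm{dist}(A^{R_t})]\le r\,\mu(A)^{1/6}\,(3/4)^{t-(\gamma+1)T}.$$

Lemma 4.4 is the case $t=(\gamma+2)T$, with $\theta=e^{-(\gamma+2)}$.

We prove Lemma 5.2 by induction on $t$. For $t\le(\gamma+1)T$ it follows from
$$\mathrm{dist}(A^{R_t})\le\|A\|_2\le(r\mu(A))^{1/2}.$$
So assume $t>(\gamma+1)T$. Write $\mu=\mu(A)$ and $\Psi=A^{1/2}=\sum_J\Psi_J$, so that $\sum_J\|\Psi_J\|_2^2=r\mu$.

**Definition 5.3.** For $0\le i\le p$, let $L_i=16\cdot2^ii^2$. The *class* of a set $J$ is the first $i$ such that $|J\setminus R_{2^i}|>L_i$, or $\infty$ if there is none. Let $\Psi^{(i)}$ be the sum of the components $\Psi_J$ of class $i$. Put
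$$\Phi=\Psi^{(\infty)},\qquad A_i=\big(\Psi^{(i)T}\Psi^{(i)}\big)^{R_{2^i}}\quad(0\le i\le p).$$

Note that $L_0=0$ and $L_p=d$, and that $A_i$ is determined by the first $2^i$ steps.

**Claim 5.4.** *We have $A^{R_t}=\sum_{i=0}^pA_i^{R_t}+(\Phi^T\Phi)^{R_t}$. Moreover $0\preceq A_i\preceq I$ for all $i$, and $A_0\preceq I/4$.*

*Proof.* If $J\setminus R\ne J'\setminus R$, then $(\Psi_J^T\Psi_{J'})^R=0$. Indeed, some symbol outside $R$ occurs in exactly one of the two factors, and that factor has mean zero in it.

The set $J\setminus R_{2^i}$ determines whether the class of $J$ is less than, equal to, or greater than $i$. Let $\Psi^{(>i)}$ collect the classes greater than $i$, and put
$$Z_i=\big(\Psi^{(>i)T}\Psi^{(>i)}\big)^{R_{2^i}},\qquad Z_{-1}=A.$$
The cross terms vanish, so $Z_{i-1}^{R_{2^i}}=A_i+Z_i$. Iterating gives the stated identity. All terms are positive semidefinite, so by induction they are all at most $I$.

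Finally, $\Psi^{(>0)}=\Psi^{R_1}$ and $A\preceq\Psi$. Hence
$$A_0=A^{R_1}-(\Psi^{R_1})^2\preceq\Psi^{R_1}-(\Psi^{R_1})^2\preceq I/4.\qquad\square$$

So $A_0$ has smaller norm than we started with. The other terms $A_i$ have small mass.

**Claim 5.5.** *We have $\mu(A_0)\le\mu$, and $\mathbf E[\mu(A_i)]\le e^{-8\cdot2^i}\mu$ for $1\le i\le p$.*

*Proof.* The quantity $r\mu(A_i)$ is the sum of $\|\Psi_J\|_2^2$ over the sets $J$ of class $i$. So it suffices to bound the probability that a fixed $J$ has class $i\ge1$.

Condition on $J\setminus R_{2^i}$, which must have more than $L_i$ elements. Each of them was erased during the first $2^{i-1}$ steps with probability at least $1/2$, independently. For class $i$, at most $L_{i-1}$ of them can have been. Since $L_i/2-L_{i-1}\ge8\cdot2^ii$, Hoeffding's inequality gives
$$\Pr[\mathrm{Bin}(L_i,1/2)\le L_{i-1}]\le\exp\big(-2(8\cdot2^ii)^2/L_i\big)=e^{-8\cdot2^i}.\qquad\square$$

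The remaining term is very close to a sum of squares of low degree.

**Claim 5.6.** $\mathbf E\big[\mathrm{dist}\big((\Phi^T\Phi)^{R_t}\big)\big]\le2r\mu^{1/6}4^{-d}$.

*Proof.* Write $R=R_t$. Let $\Phi_k$ be the sum of the components $\Psi_J$ of class $\infty$ with $|J\cap R|=k$.

Fix $J$ and $k>d$. Condition on the set of elements of $J$ that lie either in $R$ or outside $R_T$. For $J$ to contribute to $\Phi_k$, this set must have at most $k+d\le2k$ elements. Each of them lies in $R$ independently, with probability
$$\frac{e^{-t/T}}{e^{-t/T}+1-1/e}\le2e^{-\gamma}.$$
So $J$ contributes with probability at most $2^{2k}(2e^{-\gamma})^k$, and
$$\mathbf E\|\Phi_k\|_2^2\le(8e^{-\gamma})^k\,r\mu.\tag{3}$$

Now fix the erasure sequence. Regard a matrix-valued function $\Theta$ on $\Sigma^W$ as a function of $u_R$ with values in a Euclidean space, whose norm is
$$|\Theta|=\mathbf E\big[\|\Theta\|_F^2\mid u_R\big]^{1/2}.$$
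Let $\|\Theta\|_a$ be the $L^a$ norm of $|\Theta|$. In this view, $\Phi_k$ is the degree $k$ part of $\Phi$. Claim 5.4 gives $|\Phi|\le\sqrt r$ everywhere. Put $P=\sum_{k\le d}\Phi_k$. By Fact 5.1,
$$\|P\|_4\le\|P\|_8\le\kappa^d\sqrt r,\qquad\|\Phi_k\|_8\le2\kappa^k\sqrt r .$$

The function $(P^TP)^R$ belongs to $SOS_d(R)$. Pointwise, it differs from $(\Phi^T\Phi)^R$ by at most $(|\Phi|+|P|)\,|\Phi-P|$ in Frobenius norm. Hölder's inequality now gives
$$\mathrm{dist}\big((\Phi^T\Phi)^R\big)\le2\kappa^d\sqrt r\sum_{k>d}\|\Phi_k\|_4\le2\kappa^d\sqrt r\sum_{k>d}\|\Phi_k\|_2^{1/3}\|\Phi_k\|_8^{2/3}.$$
Take expectations, using (3) and Jensen's inequality. The result is at most
$$4r\mu^{1/6}\sum_{k>d}\big(\kappa^{5/3}(8e^{-\gamma})^{1/6}\big)^k\le2r\mu^{1/6}4^{-d}.\qquad\square$$

*Proof of Lemma 5.2.* Distance to a convex cone is subadditive and positively homogeneous, so we can bound the terms of Claim 5.4 separately.

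Condition on the first $2^i$ steps. The later steps form a fresh erasure sequence on $R_{2^i}$, and $t-2^i\ge\gamma T$. So the induction hypothesis applies to $4A_0$, and to $A_i$ for each $i\ge1$. Use Claim 5.5 with Jensen's inequality for these terms, and Claim 5.6 for the last term. After division by $r\mu^{1/6}(3/4)^{t-(\gamma+1)T}$ (the case $\mu=0$ is trivial), the total is at most
$$\frac{4^{1/6}}4\cdot\frac43\;+\;\sum_{i\ge1}\Big(\frac43e^{-4/3}\Big)^{2^i}\;+\;2\cdot4^{-d}\Big(\frac43\Big)^T\;<\;0.43+0.15+0.01\;<\;1 .$$
This closes the induction, and with it the proof of the main lemma. □
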